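\documentclass{article}
\usepackage{geometry}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[round,comma]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}[lemma]{Proposition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\cut}{cut}
\DeclareMathOperator{\kNN}{kNN}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\ncut}{NCut}
\DeclareMathOperator{\cheegercut}{CheegerCut}
\DeclareMathOperator{\xcut}{XCut}
\DeclareMathOperator{\cutlim}{CutLim}
\DeclareMathOperator{\vollim}{VolLim}
\DeclareMathOperator{\ncutlim}{NCutLim}
\DeclareMathOperator{\cheegercutlim}{CheegerCutLim}
\DeclareMathOperator{\xcutlim}{XCutLim}

\begin{document}

\title{How optimal graph cuts depend on irrelevant coordinates of the data}
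\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In fixed dimension, the limit of the normalized cut distinguishes the $k$-nearest neighbor graph from the $r$-neighborhood graph, but it depends neither on $k$ nor on the way the graph is symmetrized. We ask what happens to the optimal cut when $n$ data points are padded with of order $\log n$ coordinates of pure noise. For the $r$-graph and for the mutual and the symmetric nearest neighbor graph we determine the limit of the normalized cut and the Cheeger cut, minimized over all partitions of the sample. The limit is no longer a perimeter problem. It is a soft clustering problem given by a Gaussian copula, it depends on $k$, and it is different for each of the three graphs. For two clusters we solve it exactly. The optimal normalized cut jumps from ignoring the clusters to recovering them at an explicit separation, which is strictly smaller than the one needed by spectral clustering. If one cluster is small, the mutual graph needs only $1/\sqrt2$ times the separation that the other two graphs need.
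\end{abstract}

\section{Introduction}

Graph-based clustering has two stages. The data points are joined into a neighborhood graph, and this graph is then partitioned, ideally by minimizing a criterion such as the normalized cut ($\ncut$) or the Cheeger cut. \citet{MLH} showed that the first stage leaves a trace even for infinite samples. For a density $p$ on $\R^d$ and a hyperplane $S$, the rescaled cut converges to a multiple of $\int_S p^2$ on the $r$-neighborhood graph and to a multiple of $\int_S p^{1-1/d}$ on the $k$-nearest neighbor ($\kNN$) graph. Within the admissible range the value of $k$ has no effect on the limit, and neither has the choice between the mutual and the symmetric $\kNN$ graph. Later work passed from fixed partitions to optimal ones: these converge to the minimizers of the corresponding weighted perimeter problems \citep{APP,GSBLB,GT,MP}. In all these results the dimension is fixed.

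The exponent $1-1/d$ counts every coordinate, including those that carry no cluster structure. In the two-dimensional example of \citet{MLH} only the first coordinate is informative, and only hyperplanes orthogonal to it are compared. This suggests the question of the present paper. \emph{If we keep adding irrelevant coordinates, what does the optimal cut converge to? When does it stop following the informative coordinates, and does this point depend on the graph?}

We append $m$ noise coordinates to each data point. The relevant parameter is
\[
\rho=\lim_{n\to\infty}\sqrt{1-(k/n)^{2/m}},
\]
which is the correlation between the noise vectors of two neighbors. Fixed dimension corresponds to $\rho=1$, and we treat $0<\rho<1$. Few noise coordinates are needed to get there: for $n=10^5$ and $k=100$ the square root is $0.87$ if $m=10$ and $0.49$ if $m=50$.

The noise has two effects. First, it turns the hard threshold of an unweighted graph into a Gaussian weight on the informative coordinates. The bandwidth does not shrink, and each graph normalizes this weight differently. Second, the optimal partition can make use of the noise. Points with the same informative part need not end up in the same cluster, so the limit of the optimal cut is in general not the optimum of the limits of fixed cuts. Our main result identifies this limit, for the minimum over all subsets of the sample and without any balance constraint.

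We then study the limit problem. Its behavior is governed by the number $\frac2\pi\arcsin\rho$. If the second eigenvalue of the limit weights is below this number, the optimal partition is asymptotically independent of the informative coordinates. For two clusters this threshold is sharp, and above it almost all points are classified correctly. The threshold for spectral clustering is the larger number $\rho$. In particular, on one and the same sample the optimal cut can be asymptotically perfect on the mutual $\kNN$ graph and useless on the symmetric one.

The closest earlier work in high dimension concerns graphs with a fixed connection threshold. \citet{FS} showed that hemispheres give extremal cuts of such graphs on the sphere, and \citet{BHHS} showed that optimal cut values survive sparse subsampling. The competition between a cut along one distinguished coordinate and a Gaussian halfspace, with its constant $\frac2\pi\arcsin\rho$, is familiar from \citet{KKMO}. Like them we rely on the inequality of \citet{Borell}. The second eigenvalue of the random geometric graph on the sphere was determined by \citet{LMSY}. \citet{LS} analyze spectral clustering of an inner product graph on a Gaussian mixture up to logarithmic factors, and \citet{FZ} prove spectral concentration and recovery results for sparse graphs of these kinds. Dense kernel matrices of signal plus noise were studied by \citet{ElKaroui}. Our operator norm estimate for pure noise (Lemma~\ref{lem:capgraph}) belongs to this line of work and is only a tool here. To our knowledge, the limit of the optimal cuts in the presence of a signal, its dependence on the graph, and the resulting thresholds are new. In fixed dimension, an advantage of the mutual graph for identifying a single cluster by connectivity was found by \citet{MHL}.

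Section~\ref{sec:def} describes the model, Section~\ref{sec:main} states the main results, and Section~\ref{sec:examples} works out two examples. The proofs are collected in Section~\ref{sec:proofs}.

\section{Definitions and assumptions}\label{sec:def}

Consider an undirected, unweighted graph on $V=\{1,\dots,n\}$. For $U\subset V$ let $\cut(U)$ be the number of edges between $U$ and $V\setminus U$, and let $\vol(U)$ be the sum of the degrees in $U$. For $\emptyset\ne U\ne V$ we set
\[
\ncut(U)=\frac{\cut(U)}{\vol(U)}+\frac{\cut(U)}{\vol(V\setminus U)},\qquad
\cheegercut(U)=\frac{\cut(U)}{\min\{\vol(U),\vol(V\setminus U)\}} .
\]
\citet{MLH} count each cut edge twice, which doubles both quantities. Let $A$ be the adjacency matrix and $D$ the diagonal matrix of degrees. \emph{Spectral clustering} takes an eigenvector $y$ for the second largest eigenvalue of $D^{-1}A$ and returns $\{i: y_i>0\}$; see \citet{Luxburg}.

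The following \textbf{general assumptions} are in force throughout.
{\em
\begin{itemize}
\item The data points are $x_i=(u_i,z_i)\in\R^d\times\R^m$, where all $u_i$ and $z_i$ are independent. The informative parts $u_i$ have a fixed law $\mu$ with compact support, which is not a single point. The law $\mu$ need not have a density.
\item For a fixed noise level $\tau>0$, one of the following two models holds.
\begin{itemize}
\item[(E)] The noise $z_i$ is uniform on the sphere of radius $\tau\sqrt m$, and the graphs are built with the Euclidean distance.
\item[(C)] The noise $z_i$ has law $N(0,\tau^2I_m)$, and the graphs are built with the cosine distance $1-\ip{x}{x'}/(|x||x'|)$.
\end{itemize}
\item The parameters $k=k_n$ and $m=m_n$ satisfy $k/\log n\to\infty$, $k\le n^{1-c}$ for some $c>0$, and
\[
(k/n)^{2/m}\to1-\rho^2\qquad\text{for some }\rho\in(0,1).
\]
In particular, $m$ is of order $\log n$.
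\end{itemize}
}
We compare three unweighted graphs.
\begin{itemize}
\item The \emph{symmetric $\kNN$ graph} joins two points if at least one of them belongs to the $k$ nearest neighbors of the other.
\item The \emph{mutual $\kNN$ graph} joins them if each belongs to the $k$ nearest neighbors of the other.
\item The \emph{$r$-graph} joins them if their distance is at most $r_n$. We parametrize the radius by requiring that the pure noise points $(0,z_1)$ and $(0,z_2)$ are within distance $r_n$ with probability $k/n$. Here $k$ need not be an integer.
\end{itemize}

To describe how a set $U\subset V$ is related to the informative coordinates we use its \emph{profile}
\[
\mu_U=\frac1n\sum_{i\in U}\delta_{u_i}.
\]
Finite measures are compared in the bounded Lipschitz distance $d_{BL}$, which metrizes weak convergence. We say that sets $U_n$ \emph{ignore the signal} if $d_{BL}(\mu_{U_n},\mu/2)\to0$ in probability. This means that every region of the informative space is split in half. An event holds \emph{with high probability} (whp) if its probability tends to one.

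\section{Main results: Limits of the optimal $\ncut$ and $\cheegercut$}\label{sec:main}

The limits involve the two constants
\[
\sigma^2=\tau^2\,\frac{1-\rho^2}{\rho}\qquad\text{and}\qquad \rho_*=\frac2\pi\arcsin\rho<\rho ,
\]
and the weight function $W$ given in Table~\ref{table}.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|l||c|}
\hline
\textbf{Model} & \textbf{Kernel} $K(u,v)$\\
\hline
(E) & $\exp\big(-|u-v|^2/(2\sigma^2)\big)$\\
(C) & $\exp\big(-(\rho|u|^2+\rho|v|^2-2\ip uv)/(2\sigma^2)\big)$\\
\hline\hline
\textbf{Graph} & \textbf{Limit weight} $W(u,v)$\\
\hline
$r$-graph & $K(u,v)$\\
symmetric $\kNN$ graph & $K(u,v)/\min\{Z(u),Z(v)\}$\\
mutual $\kNN$ graph & $K(u,v)/\max\{Z(u),Z(v)\}$\\
\hline
\end{tabular}
\caption{The weights that the noise induces on the informative coordinates. Here $Z(u)=\int K(u,v)\dd\mu(v)$.}
\label{table}
\end{table}

Let $\Phi$ be the standard normal distribution function, and let $X_1,X_1'$ be jointly normal with mean zero, variance one and correlation $\rho$. The Gaussian copula is
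\[
\Gamma(\alpha,\beta)=\Pr\big(\Phi(X_1)\le\alpha,\ \Phi(X_1')\le\beta\big),\qquad \alpha,\beta\in[0,1].
\]
For a measurable $f:\R^d\to[0,1]$ we define
\begin{align*}
\cutlim(f)&=\iint W(u,v)\,\big[f(u)-\Gamma(f(u),f(v))\big]\dd\mu(u)\dd\mu(v),\\
\vollim(f)&=\iint W(u,v)\,f(u)\dd\mu(u)\dd\mu(v).
\end{align*}
We call $f$ a \emph{soft partition} if $0<\int f\dd\mu<1$, and we identify functions that agree $\mu$-almost everywhere. For a soft partition we set
\begin{align*}
\ncutlim(f)&=\frac{\cutlim(f)}{\vollim(f)}+\frac{\cutlim(f)}{\vollim(1-f)},\\
\cheegercutlim(f)&=\frac{\cutlim(f)}{\min\{\vollim(f),\vollim(1-f)\}} .
\end{align*}
The value $f(u)$ is the fraction of the points at $u$ that go to the first cluster. One way to select this fraction is to threshold one noise coordinate. Let $Q$ be the upper tail function of a coordinate of a uniform unit vector in $\R^m$. Then $\chi_i=Q(z_{i,1}/|z_i|)$ is uniform on $[0,1]$, and we put
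\[
U_n(f)=\{i:\chi_i\le f(u_i)\}.
\]
Our first theorem says that asymptotically no partition of the sample does better than these.

\begin{theorem}[Limit of the optimal cut]\label{thm:limit}
Consider any of the three graphs. Let $\xcut$ be $\ncut$ or $\cheegercut$, and let $\xcutlim$ be the corresponding functional.
\begin{itemize}
\item For every soft partition $f$ we have $\xcut(U_n(f))\to\xcutlim(f)$ in probability.
\item The functional $\xcutlim$ attains its minimum over all soft partitions, and
\[
\min_{\emptyset\ne U\subsetneq V}\xcut(U)\ \to\ \min_f\xcutlim(f)\qquad\text{in probability.}
\]
\item If $U_n$ minimizes $\xcut$, then the $d_{BL}$-distance from $\mu_{U_n}$ to the set $\{f\mu: f\text{ minimizes }\xcutlim\}$ tends to zero in probability.
\end{itemize}
\end{theorem}

To analyze the limit problem, let $\Pi$ be the probability measure proportional to $W(u,v)\dd\mu(u)\dd\mu(v)$, let $\nu$ be its marginal, and define
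\[
\lambda=\sup\Big\{\iint\varphi(u)\varphi(v)\dd\Pi\ :\ \int\varphi\dd\nu=0,\ \int\varphi^2\dd\nu=1\Big\}.
\]
This is the second eigenvalue of the random walk with weights $W$ on the informative space. It depends on the type of graph.

\begin{theorem}[When the noise takes over]\label{thm:noise}
In the setting of Theorem~\ref{thm:limit} the following holds.
\begin{itemize}
\item If $\lambda<\rho_*$, then $f\equiv1/2$ is the only minimizer of $\xcutlim$, so the optimal partitions ignore the signal. The optimal $\ncut$ converges to $1-\rho_*$, and the optimal $\cheegercut$ converges to $(1-\rho_*)/2$.
\item If $\lambda>\rho$, then no constant function minimizes $\xcutlim$.
\end{itemize}
\end{theorem}

For comparison we record what the same analysis gives for the usual relaxation of $\ncut$.

\begin{theorem}[Spectral clustering]\label{thm:spectral}
On each of the three graphs the second largest eigenvalue of $D^{-1}A$ converges in probability to $\max\{\lambda,\rho\}$. If $\lambda<\rho$, then the output of spectral clustering ignores the signal.
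\end{theorem}

Let us compare these results with the case of fixed dimension. If $f=\one_H$ for a halfspace $H$, then $U_n(f)=\{i:u_i\in H\}$ almost surely, and $\cutlim(f)=\int_H\int_{H^c}W\dd\mu\dd\mu$. In model (E) the unweighted $r$-graph thus evaluates a hyperplane as the complete graph with Gaussian weights of bandwidth $\sigma$ would on noise-free data. The bandwidth depends on $k$ through $\rho$. Since it does not tend to zero, the values of $Z$ at the two ends of an edge stay different. This separates the mutual from the symmetric graph.

If $f\equiv1/2$, then $U_n(f)$ is cut out by a hyperplane through the noise. Its $\ncut$ tends to $1-\rho_*$ on every graph and for every $\mu$. A meaningful partition has to beat this value, and whether it does depends on the graph.

\section{Examples where the noise changes the optimal cut}\label{sec:examples}

In Example~1 we take $d=1$ and two clusters at distance $\Delta>0$,
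\[
\mu=w\,\delta_{-\Delta/2}+(1-w)\,\delta_{\Delta/2},\qquad 0<w\le1/2 .
\]
A partition \emph{recovers the clusters} if, up to swapping the labels, its fraction of misclassified points tends to zero in probability. We write
\[
\kappa=e^{-\Delta^2/(2\sigma^2)},\qquad q=\frac w{1-w},\qquad \gamma=\frac{1+q\kappa}{q+\kappa}.
\]

\begin{theorem}[Sharp thresholds for two clusters]\label{thm:two}
In Example~1 the values of $\lambda$ on the three graphs are given, in both models, by
\begin{gather*}
1-\lambda_{\rm mut}=\frac{\kappa}{\kappa+q\gamma}+\frac{q\kappa}{q\kappa+1},\qquad
1-\lambda_{r}=\frac{\kappa}{\kappa+q}+\frac{q\kappa}{q\kappa+1},\\
1-\lambda_{\rm sym}=\frac{\kappa}{\kappa+q}+\frac{q\kappa\gamma}{q\kappa\gamma+1}.
\end{gather*}
\begin{itemize}
\item The optimal $\ncut$ partition recovers the clusters if $\lambda>\rho_*$ and ignores the signal if $\lambda<\rho_*$.
\item Spectral clustering recovers the clusters if $\lambda>\rho$ and ignores the signal if $\lambda<\rho$.
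\item On each graph $\lambda$ increases strictly from $0$ to $1$ with $\Delta$. Let $\Delta_{\rm mut},\Delta_r,\Delta_{\rm sym}$ be the separations at which $\lambda=\rho_*$. If $w<1/2$, then $\Delta_{\rm mut}<\Delta_r<\Delta_{\rm sym}$. As $w\to0$,
\[
\Delta_{\rm mut}^2\sim\sigma^2\log(1/w),\qquad \Delta_r^2\sim\Delta_{\rm sym}^2\sim2\sigma^2\log(1/w).
\]
\end{itemize}
\end{theorem}

As an illustration take $\rho=1/2$, so that $\rho_*=1/3$. For $w=1/10$ and $\Delta^2=3\tau^2\log3$ we have $\kappa=1/3$, and exactly one of the six combinations of graph and method finds the clusters:
\begin{center}
\begin{tabular}{l||c|l|l}
graph & $\lambda$ & optimal $\ncut$ & spectral clustering\\
\hline\hline
mutual $\kNN$ & $45/112$ & recovers the clusters & ignores the signal\\
$r$-graph & $3/14$ & ignores the signal & ignores the signal\\
symmetric $\kNN$ & $15/88$ & ignores the signal & ignores the signal
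\end{tabular}
\end{center}
For $w=1/2$ the three graphs agree, and the optimal $\ncut$ succeeds when $\tanh(\Delta^2/(4\sigma^2))>\rho_*$. The critical $\Delta^2$ tends to $0$ as $\rho\to1$ and to $8\tau^2/\pi$ as $\rho\to0$. So in this case, too, the result depends on the construction of the graph, through the choice of $k$.

Away from the threshold, the minimizer in Example~1 uses either only the signal or only the noise. Example~2 shows that this is not a general rule, so the copula cannot be removed from Theorem~\ref{thm:limit}.

\begin{proposition}[A properly soft optimum]\label{pro:soft}
Consider the $r$-graph in model (E) with $d=1$ and $\mu=(\delta_{-b}+8\delta_0+\delta_b)/10$, where $b^2=5.5\,\tau^2$. If $\rho$ is small enough, then no minimizer of $\ncutlim$ is constant or $\{0,1\}$-valued.
\end{proposition}

\section{Outlook}

Logarithmically many irrelevant coordinates are enough to change the meaning of a graph clustering criterion. The value of $k$ and the symmetrization rule, which leave the limit unchanged in fixed dimension, can then decide between success and complete failure.

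In both of our models the length of the noise vector has no leading-order effect on the distances. We have not treated Gaussian noise together with the Euclidean distance. There $|z_i|^2$ fluctuates on the scale $\sqrt m$, the degrees are no longer comparable, and our ranking of the graphs should not be expected to carry over. We have also not treated the boundary cases $\rho=0$ and $\rho=1$ with growing $m$. Finally, the minimizer of $\ncut$ succeeds in a range where its standard relaxation fails. It would be useful to know which other relaxations reach the threshold $\rho_*$.

\section{Proofs}\label{sec:proofs}

Section~\ref{sec:ideas} explains the plan and fixes notation. Section~\ref{sec:matrix} approximates the adjacency matrix, Section~\ref{sec:cutvol} proves Theorem~\ref{thm:limit}, and Section~\ref{sec:thresholds} derives the thresholds. Three auxiliary lemmas, which do not depend on the rest, are proved in Section~\ref{sec:aux}.

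\subsection{Basic ideas}\label{sec:ideas}

\emph{First step: Separate signal and noise.} Up to a small error, two points are joined when the angle between their noise vectors is below a threshold that depends on their informative parts. After discretization this is a geometric block model in the sense of \citet{GMPS}.

\emph{Second step: Keep only low degrees.} Each block of the adjacency matrix is close in operator norm to a matrix built from spherical harmonics of bounded degree. There are only polylogarithmically many of these.

\emph{Third step: Pass from the sample to the sphere.} Every subset of the sample has almost the same low-degree moments as some $[0,1]$-valued function on the sphere. Borell's inequality applies to this function and gives the copula.

\emph{Fourth step: Exclude small sets.} The previous steps have additive errors, so they say nothing about very unbalanced partitions. As in the theory of Boolean functions \citep{ODonnell}, hypercontractivity shows that almost all edges of a small set leave it.

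\medskip
Write $z_i=\tau\sqrt m\,\xi_i\omega_i$ with $\xi_i>0$ and $|\omega_i|=1$, and put $v_i=u_i/\xi_i$. The $\omega_i$ are uniform on the unit sphere and independent of the $u_i$ and $v_i$. In model (E) we have $v_i=u_i$. In model (C) we have $\Pr(\xi_i^2\le\eps)\le(e\eps)^{m/2}$, and $m$ is of order $\log n$. Hence there is a fixed closed ball $B$, with the support of $\mu$ in its interior, that whp contains all $v_i$. We work on this event. Since $\xi_1\to1$ in probability, $\frac1n\sum_i|u_i-v_i|\to0$ and $\frac1n\sum_i\delta_{v_i}\to\mu$ in probability. On $B$ the functions $K$, $Z$, $W$ and
\[
g(u)=\int W(u,v)\dd\mu(v)
\]
are continuous and positive.

A \emph{cell decomposition} is a finite partition of $B$ into Borel sets $C_a$ with $\mu$-null boundaries. Shifted grids give such decompositions with arbitrarily small cells. We choose a point in each cell and let $W_{ab}$ be the value of $W$ at the points chosen in $C_a$ and $C_b$. We put $\mu_a=\mu(C_a)$ and $V_a=\{i:v_i\in C_a\}$, so that $|V_a|/n\to\mu_a$ in probability. The coordinate projection of $\R^n$ onto $I\subset V$ is $P_I$, and $P_a=P_{V_a}$.

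Define $t_n$ by $Q(t_n)=k/n$, and put
\[
c_{ij}=\ip{\omega_i}{\omega_j},\qquad \zeta_{ij}=\frac{\tau^2m}{\sigma^2}(t_n-c_{ij}).
\]
For $h\in\R$ let $A^h$ be the adjacency matrix of the \emph{cap graph}, which joins $i\ne j$ when $\zeta_{ij}\le h$.

Integrals over the sphere refer to the uniform probability measure. For a fixed integer $L\ge1$ let the vector $\psi(\omega)\in\R^N$ list an orthonormal basis of the spherical harmonics of degrees $0,\dots,L$. Then $N\le(m+1)^L$, and $|\psi(\omega)|^2=N$ by the addition theorem. Let $\Lambda$ be the diagonal matrix with entry $\rho^l$ for each harmonic of degree $l$. Let $\Psi$ be the $n\times N$ matrix with rows $\psi(\omega_i)/\sqrt n$. We set
\[
T_L=\Psi\Lambda\Psi^{\top},\qquad\text{and}\qquad \hat F=\int F\psi\in\R^N
\]
for a function $F$ on the sphere. If $0\le F\le 1$, then $|\hat F|\le1$ by Bessel's inequality. Constants in $O(\cdot)$ never depend on the cell decomposition or on $L$. Terms $o(1)$ tend to zero in probability when these two are fixed.

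\subsection{The adjacency matrix}\label{sec:matrix}

\begin{proposition}\label{pro:matrix}
On each of the three graphs $\max_i|\deg(i)/k-g(v_i)|\to0$ in probability, and there is a constant $h_0$ such that whp $A\le A^{h_0}$ entrywise. Moreover, let $\eta>0$. For every sufficiently fine cell decomposition and every sufficiently large $L$, depending on the decomposition, we have whp
\[
\Big\|\frac Ak-\sum_{a,b}W_{ab}P_aT_LP_b\Big\|\le\eta .
\]
\end{proposition}

\begin{proof}
We replace the distance between $x_i$ and $x_j$ by an increasing function $s_{ij}$ of it. In model (E) we take
\[
s_{ij}=\frac{|x_i-x_j|^2-2\tau^2m(1-t_n)}{2\sigma^2}=\zeta_{ij}-\log K(v_i,v_j).
\]
In model (C) we have
\[
\frac{\ip{x_i}{x_j}}{|x_i||x_j|}=\frac{c_{ij}+\ip{v_i}{v_j}/(\tau^2m)}{\sqrt{1+|v_i|^2/(\tau^2m)}\sqrt{1+|v_j|^2/(\tau^2m)}},
\]
and we take
\[
s_{ij}=\frac{\tau^2m}{\sigma^2}\Big(t_n-\frac{\ip{x_i}{x_j}}{|x_i||x_j|}\Big)
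=\zeta_{ij}+\frac{c_{ij}(|v_i|^2+|v_j|^2)-2\ip{v_i}{v_j}}{2\sigma^2}+O(1/m).
\]
For fixed $v_i,v_j$ this is increasing in $\zeta_{ij}$. For bounded $\zeta_{ij}$ we have $c_{ij}\to\rho$ by Lemma~\ref{lem:caps}. Fix $\eps>0$. In both models, for large $n$ and all $h$ in a given bounded interval, we get
\begin{equation}\label{eq:dist}
\zeta_{ij}\le h+\log K(v_i,v_j)-\eps\ \Longrightarrow\ s_{ij}\le h\ \Longrightarrow\ \zeta_{ij}\le h+\log K(v_i,v_j)+\eps .
\end{equation}

Next let $h_{ij}$ be uniformly bounded numbers that depend only on $v_1,\dots,v_n$. Given these points and $\omega_i$, the events $\{\zeta_{ij}\le h_{ij}\}$, $j\ne i$, are independent. By Lemma~\ref{lem:caps} their probabilities are $(k/n)e^{h_{ij}}(1+o(1))$. Since $k/\log n\to\infty$, Bernstein's inequality and a union bound give
\begin{equation}\label{eq:count}
\max_i\Big|\frac1k\#\{j\ne i:\zeta_{ij}\le h_{ij}\}-\frac1n\sum_{j\ne i}e^{h_{ij}}\Big|=o(1).
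\end{equation}
By equicontinuity, $\frac1n\sum_jK(v,v_j)\to Z(v)$ and $\frac1n\sum_jW(v,v_j)\to g(v)$ in probability, uniformly in $v\in B$.

Let $R_i$ be the $k$-th smallest of the numbers $s_{ij}$, $j\ne i$. We apply \eqref{eq:dist} and \eqref{eq:count} with $h=-\log Z(v_i)\pm2\eps$. The number of $j$ with $s_{ij}\le h$ is at least $k(e^\eps-o(1))$ for the plus sign and at most $k(e^{-\eps}+o(1))$ for the minus sign. Therefore whp $|R_i+\log Z(v_i)|\le2\eps$ for all $i$.

The $r$-graph, the symmetric graph and the mutual graph join $i$ and $j$ when $s_{ij}$ is at most $0$, $\max\{R_i,R_j\}$ and $\min\{R_i,R_j\}$, respectively. By \eqref{eq:dist}, in all three cases we have whp, for all $i\ne j$,
\begin{equation}\label{eq:sandwich}
\zeta_{ij}\le\log W(v_i,v_j)-3\eps\ \Longrightarrow\ A_{ij}=1\ \Longrightarrow\ \zeta_{ij}\le\log W(v_i,v_j)+3\eps .
\end{equation}
This gives $A\le A^{h_0}$. Together with \eqref{eq:count} it also gives the statement on the degrees.

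Take a decomposition such that $\log W$ varies by at most $\eps$ on each $C_a\times C_b$, and put $\bar A=\sum_{a,b}P_aA^{\log W_{ab}}P_b$. By \eqref{eq:sandwich}, for $i\in V_a$ and $j\in V_b$ the entries $A_{ij}$ and $\bar A_{ij}$ can differ only if $|\zeta_{ij}-\log W_{ab}|\le4\eps$. By \eqref{eq:count}, whp each row has $O(\eps k)$ such entries. As $A-\bar A$ is symmetric, $\|A-\bar A\|=O(\eps k)$. Lemma~\ref{lem:capgraph} below gives whp
\[
\Big\|\frac{\bar A}k-\sum_{a,b}W_{ab}P_aT_LP_b\Big\|\le2\rho^{L+1}\sum_{a,b}W_{ab}.
\]
It remains to choose first $\eps$ small and then $L$ large.
\end{proof}

The proof of the next lemma combines decoupling with a matrix Khintchine inequality. This is a known way to bound kernel matrices; see for example \citet{KRM}.

\begin{lemma}[Cap graphs]\label{lem:capgraph}
For fixed $h$ and $L$ we have whp $\|A^h/(ke^h)-T_L\|\le2\rho^{L+1}$.
\end{lemma}

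\begin{proof}
We use the following inequality. If $Y_j$ are at most $n$ independent bounded random vectors in a Hilbert space, then
\begin{equation}\label{eq:rudelson}
\E\Big\|\sum Y_j\otimes Y_j\Big\|\le2\Big\|\sum\E\, Y_j\otimes Y_j\Big\|+C\log n\ \E\max_j|Y_j|^2 .
\end{equation}
Here and below $C$ denotes absolute constants. Indeed, for fixed vectors and random signs $\epsilon_j$, the lemma of \citet{Rudelson}, applied in the span of the vectors, states that
\[
\E_\epsilon\Big\|\sum\epsilon_jY_j\otimes Y_j\Big\|\le C\sqrt{\log n}\,\max_j|Y_j|\,\Big\|\sum Y_j\otimes Y_j\Big\|^{1/2}.
\]
Symmetrization and the inequality $2xy\le x^2+y^2$ then give \eqref{eq:rudelson}.

Let $p=\Pr(\zeta_{12}\le h)$, so that $np\sim ke^h$ by Lemma~\ref{lem:caps}. The kernel $\one\{\zeta_{12}\le h\}/p$ is the density of a rotation invariant pair of unit vectors. By Lemma~\ref{lem:caps} their inner product tends to $\rho$ in probability. Let $\theta_l$ be the eigenvalues from Lemma~\ref{lem:harmonics}(a) for this pair, and let $\Lambda_n$ be $\Lambda$ with $\rho^l$ replaced by $\theta_l$. Put
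\[
H(\omega_1,\omega_2)=\one\{\zeta_{12}\le h\}/p-\psi(\omega_1)^\top\Lambda_n\psi(\omega_2).
\]
The integral operator with kernel $H$ has norm $\delta_n=\sup_{l>L}|\theta_l|\le\rho^{L+1}+o(1)$. The function $H(\cdot,\omega)$ is an orthogonal projection of the normalized indicator of a cap, so $\int H(\cdot,\omega)^2\le1/p$. Also $H^2\le2\cdot\one\{\zeta_{12}\le h\}/p^2+2N^2$, and $N^2\le1/p$ for large $n$ because $k\le n^{1-c}$.

Let $M$ have entries $H(\omega_i,\omega_j)$ off the diagonal and zeros on it. For a uniformly random subset $I\subset V$ we have $M=4\,\E_I[P_IMP_{V\setminus I}]$. So it suffices to bound $P_IMP_{V\setminus I}$ for a fixed $I$.

Given $(\omega_j)_{j\notin I}$, the rows $Y_i=(H(\omega_i,\omega_j))_{j\notin I}$, $i\in I$, are independent. Their conditional second moment matrix is the Gram matrix of the functions $H_j=H(\cdot,\omega_j)$, $j\notin I$, whose norm is $\|\sum_jH_j\otimes H_j\|$. By \eqref{eq:rudelson} in $L^2$ of the sphere,
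\[
\E\Big\|\sum_{j\notin I}H_j\otimes H_j\Big\|\le2n\delta_n^2+\frac{C\log n}p .
\]
Since $np/\log n\to\infty$, Chernoff's bound shows that the expected maximal degree of the cap graph is at most $3np$ for large $n$. Hence $\E\max_i|Y_i|^2\le Cn/p$. Applying \eqref{eq:rudelson} conditionally to the rows, we obtain
\[
\E\|P_IMP_{V\setminus I}\|^2\le4n^2\delta_n^2+\frac{Cn\log n}p,\qquad\text{and so}\qquad \frac{\E\|M\|}n\le8\rho^{L+1}+o(1).
\]
The matrices $A^h/(np)$ and $M/n+\Psi\Lambda_n\Psi^\top$ differ only on the diagonal, by at most $N/n$. By Lemma~\ref{lem:harmonics} we have $\|\Lambda_n-\Lambda\|\to0$ and $\|\Psi\|=1+o(1)$. Thus $\|A^h/(np)-T_L\|\le\|M\|/n+o(1)$.

To get a bound that holds whp, we use this with some $L'>L$ in place of $L$. We have $\|T_{L'}-T_L\|\le\rho^{L+1}+o(1)$. By Markov's inequality, the matrix $M$ for $L'$ satisfies $\|M\|/n\le\rho^{L+1}/2$ except with probability $16\rho^{L'-L}+o(1)$. Since $L'$ is arbitrary and $np\sim ke^h$, the lemma follows.
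\end{proof}

\subsection{The cut and the volume}\label{sec:cutvol}

Let $X,X'$ be standard Gaussian vectors in $\R^m$ whose pairs of coordinates are independent copies of $(X_1,X_1')$. The theorem of \citet{Borell} states that
\begin{equation}\label{eq:borell}
\E\,F(X)F'(X')\le\Gamma\big(\E F(X),\E F'(X')\big)
\end{equation}
for all measurable $F,F':\R^m\to[0,1]$. It is usually stated for indicators. The general case follows because, for a fixed $F'$ and a fixed mean of $F$, the left side is maximized by an indicator, and vice versa.

\begin{proposition}\label{pro:cut}
Let $\eta>0$. On each of the three graphs the following holds.
\begin{itemize}
\item[(a)] Whp, for every $U\subset V$ there is an $f:\R^d\to[0,1]$ with $d_{BL}(\mu_U,f\mu)\le\eta$ and
\[
\frac{\cut(U)}{nk}\ge\cutlim(f)-\eta,
\]
such that $\vol(U)/(nk)$ and $\vol(V\setminus U)/(nk)$ are within $\eta$ of $\vollim(f)$ and $\vollim(1-f)$.
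\item[(b)] For a fixed $f$ and $U=U_n(f)$, the cut and the two volumes, divided by $nk$, converge in probability to $\cutlim(f)$, $\vollim(f)$ and $\vollim(1-f)$.
\item[(c)] There is a $\delta>0$ such that whp $\cut(U)\ge(1-\eta)\vol(U)$ for all $U$ with $|U|\le\delta n$.
\end{itemize}
\end{proposition}

\begin{proof}
It is enough to obtain errors $O(\eta)$. Fix a decomposition and $L$ as in Proposition~\ref{pro:matrix}. We may assume that the cells have diameter at most $\eta$, that $W$ varies by at most $\eta$ on each product of cells, and that $\rho^{L+1}\le\eta$. For $U\subset V$ put $y_a=\frac1n\sum_{i\in U\cap V_a}\psi(\omega_i)$. Then whp, for all $U$,
\begin{equation}\label{eq:form}
\frac{\vol(U)-\cut(U)}{nk}=\frac{\one_U^\top A\one_U}{nk}=\sum_{a,b}W_{ab}\,y_a^\top\Lambda y_b+O(\eta).
\end{equation}

Suppose that there are $[0,1]$-valued functions $F_a$ on the sphere with
\begin{equation}\label{eq:moments}
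|y_a-\mu_a\hat F_a|=o(1)\qquad\text{for all }a .
\end{equation}
Let $\bar f$ be equal to $\int F_a$ on $C_a$ and to zero outside $B$. The coordinate of degree zero in \eqref{eq:moments} says that $|U\cap V_a|/n=\mu_a\int F_a+o(1)$. Hence $d_{BL}(\mu_U,\bar f\mu)=O(\eta)$. By the estimate for the degrees, the two rescaled volumes are within $O(\eta)$ of $\vollim(\bar f)$ and $\vollim(1-\bar f)$.

The pair $(X/|X|,X'/|X'|)$ is rotation invariant, and its inner product tends to $\rho$. So Lemma~\ref{lem:harmonics}(a) shows that $\hat F_a^\top\Lambda\hat F_b$ is within $\rho^{L+1}+o(1)$ of $\E F_a(X/|X|)F_b(X'/|X'|)$, uniformly in $F_a$ and $F_b$. Thus \eqref{eq:form} becomes
\begin{equation}\label{eq:gauss}
\frac{\cut(U)}{nk}=\vollim(\bar f)-\sum_{a,b}W_{ab}\mu_a\mu_b\,\E\, F_a\Big(\frac X{|X|}\Big)F_b\Big(\frac{X'}{|X'|}\Big)+O(\eta).
\end{equation}

(a) The set $\mathcal Z=\{\hat F:0\le F\le1\}\subset\R^N$ is convex and compact. Its support function is $e\mapsto\int\ip e\psi_+$. By Lemma~\ref{lem:harmonics}(b), uniformly over $U$ and unit vectors $e$,
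\[
\ip e{y_a}\le\frac1n\sum_{i\in V_a}\ip e{\psi(\omega_i)}_+\le\mu_a\int\ip e\psi_++o(1).
\]
By the separation theorem, the distance from $y_a$ to $\mu_a\mathcal Z$ is $o(1)$. So \eqref{eq:moments} can be satisfied for every $U$, with an error that is uniform in $U$. By \eqref{eq:borell} the expectation in \eqref{eq:gauss} is at most $\Gamma(\int F_a,\int F_b)$. This proves (a) with $f=\bar f$.

(b) Let $f_a$ be the $\mu$-average of $f$ over $C_a$, with $f_a=0$ if $\mu_a=0$, and let $\bar f$ be the corresponding step function. Continuous functions are dense in $L^1(\mu)$, so $\int|f-\bar f|\dd\mu\le\eta$ for all sufficiently fine decompositions. Let $\bar U=\{i:\chi_i\le\bar f(v_i)\}$. Each index lies in the symmetric difference of $\bar U$ and $U_n(f)$ independently, with probability $\E|f(u_1)-\bar f(v_1)|\le\eta+o(1)$. Here we use that the cells have null boundaries. All degrees are $O(k)$, so whp the cuts and volumes of the two sets differ by $O(\eta nk)$.

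For $\bar U$ take $F_a(\omega)=\one\{Q(\omega^{(1)})\le f_a\}$, where $\omega^{(1)}$ is the first coordinate of $\omega$. Given $V_a$, the vector $y_a$ has mean $(|V_a|/n)\hat F_a$ and total variance at most $N/n$. So \eqref{eq:moments} holds. Since $Q(X_1/|X|)-\Phi(-X_1)\to0$ in probability, the expectation in \eqref{eq:gauss} tends to $\Gamma(f_a,f_b)$. Finally, $\Gamma$ is 1-Lipschitz in each variable, so replacing $\bar f$ by $f$ changes $\cutlim$ and $\vollim$ by $O(\eta)$.

(c) Let $|U|\le\delta n$. By Proposition~\ref{pro:matrix}, Lemma~\ref{lem:capgraph} and the Cauchy--Schwarz inequality, whp for all such $U$,
\[
\frac{\one_U^\top A\one_U}{ke^{h_0}}\le2\eta|U|+|\Psi^\top\one_U|^2\le|U|\Big(2\eta+\sup_{|e|=1}\frac1n\sum_{i\in U}\ip e{\psi(\omega_i)}^2\Big).
\]
For $t>0$ we have $x^2\le t+(x^2-t)_+$ and $(x^2-t)_+=x^2-\min\{x^2,t\}$, where the last function is Lipschitz. Parts (b) and (c) of Lemma~\ref{lem:harmonics} therefore give, uniformly in $U$ and $e$,
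\[
\frac1n\sum_{i\in U}\ip e{\psi(\omega_i)}^2\le t\delta+\frac1n\sum_{i=1}^n\big(\ip e{\psi(\omega_i)}^2-t\big)_+
\le t\delta+\frac{C_L}t+o(1).
\]
With $t=C_L/\eta$ and $\delta=\eta/t$ we get $\one_U^\top A\one_U=O(\eta k|U|)$. This is $O(\eta\vol(U))$, because all degrees are at least a constant times $k$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:limit}]
The first statement follows from Proposition~\ref{pro:cut}(b). By Lemma~\ref{lem:copula} we have $\ncutlim(1/2)=1-\rho_*$ and $\cheegercutlim(1/2)=(1-\rho_*)/2$. So whp the optimal value is below $1-\rho_*/2$. Both criteria are at least $\cut(U)/\vol(U)$, and both are invariant under complements. By Proposition~\ref{pro:cut}(c) there is thus a $\delta>0$ such that whp every minimizer $U_n$ satisfies $\delta n\le|U_n|\le(1-\delta)n$.

Let $\mathcal F$ be the set of soft partitions with $\delta/2\le\int f\dd\mu\le1-\delta/2$. It is weakly compact in $L^2(\mu)$. On $\mathcal F$ both volumes are weakly continuous and bounded away from zero.

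We claim that $J(f)=\iint W(u,v)\Gamma(f(u),f(v))\dd\mu\dd\mu$ is weakly upper semicontinuous. Take a decomposition such that $W$ varies by at most $\eta$ on products of cells, and let a bar denote averaging over cells. By Lemma~\ref{lem:copula}, $\Gamma$ is concave in each variable. Jensen's inequality, applied first in $u$ and then in $v$, gives $J(f)\le J(\bar f)+2\eta$. If $f_j\to f$ weakly, then the cell averages converge, and so $\limsup J(f_j)\le J(\bar f)+2\eta$. As the cells shrink, $\bar f\to f$ in $L^1(\mu)$ and $J(\bar f)\to J(f)$. This proves the claim. Hence $\xcutlim$ is weakly lower semicontinuous on $\mathcal F$ and attains its minimum there.

Let $I_*$ be the infimum of $\xcutlim$ over all soft partitions, and let $\eta$ be small. Whp, Proposition~\ref{pro:cut}(a) assigns to $U_n$ a function $f_n\in\mathcal F$ with $d_{BL}(\mu_{U_n},f_n\mu)\le\eta$ and
\[
\xcutlim(f_n)-O(\eta)\le\xcut(U_n)\le I_*+\eta .
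\]
The upper bound comes from the first statement of the theorem. Since $\eta$ is arbitrary, the minimum over $\mathcal F$ equals $I_*$, and $\xcut(U_n)\to I_*$ in probability. By compactness and semicontinuity, every minimizing sequence in $\mathcal F$ has a subsequence that converges weakly to a minimizer. Weak convergence in $L^2(\mu)$ implies convergence of the measures in $d_{BL}$. So $f_n\mu$ is arbitrarily close to the set of minimizers when $\eta$ is small, which is the third statement.
\end{proof}

\subsection{The thresholds}\label{sec:thresholds}

\begin{proof}[Proof of Theorem~\ref{thm:noise}]
For a soft partition $f$ let $\alpha=\int f\dd\nu$ and $\vartheta=\Var_\nu(f)/(\alpha(1-\alpha))$. Then $\int f(1-f)\dd\nu=(1-\vartheta)\alpha(1-\alpha)$. So $\vartheta\in[0,1]$, with $\vartheta=0$ exactly for constants and $\vartheta=1$ exactly for indicators. By definition,
\begin{equation}\label{eq:ncut}
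\ncutlim(f)=\frac{\alpha-\iint\Gamma(f(u),f(v))\dd\Pi}{\alpha(1-\alpha)} .
\end{equation}
Inequality \eqref{eq:copula} of Lemma~\ref{lem:copula} and the definition of $\lambda$ give
\[
\iint\Gamma(f(u),f(v))\dd\Pi\le\alpha^2+\lambda\Var_\nu(f)+\rho_*\int f(1-f)\dd\nu .
\]
Therefore
\begin{equation}\label{eq:key}
\ncutlim(f)\ge1-\vartheta\lambda-(1-\vartheta)\rho_* .
\end{equation}
If $\lambda<\rho_*$, then $\ncutlim(f)\ge1-\rho_*$, and equality forces $f$ to be constant. By the equality case of \eqref{eq:copula} the constant is $1/2$. The statement for the Cheeger cut follows because $\cheegercutlim\ge\ncutlim/2$, with equality when $\alpha=1/2$.

If $\lambda>\rho$, choose a bounded $\varphi$ with $\nu$-mean zero and variance one such that $\lambda'=\iint\varphi(u)\varphi(v)\dd\Pi>\rho$. For $f=1/2+\eps\varphi$ we have $\alpha=1/2$, and \eqref{eq:ncut} and \eqref{eq:taylor} give
\[
2\cheegercutlim(f)=\ncutlim(f)=1-\rho_*-\frac{4(\lambda'-\rho)}{\sqrt{1-\rho^2}}\,\eps^2+o(\eps^2).
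\]
By \eqref{eq:key}, constant functions have $2\cheegercutlim\ge\ncutlim\ge1-\rho_*$. So they are not optimal.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:spectral}]
Take a fine decomposition and a large $L$ as in the proof of Proposition~\ref{pro:cut}, and put $g_a=\sum_bW_{ab}\mu_b$. By Lemma~\ref{lem:harmonics}(b) we have $\|P_a\Psi\|=o(1)$ if $\mu_a=0$. By the same lemma, the matrix obtained by placing the blocks $P_a\Psi/\sqrt{\mu_a}$ with $\mu_a>0$ side by side is within $o(1)$ of a matrix $E$ with orthonormal columns. Proposition~\ref{pro:matrix} now gives whp
\begin{equation}\label{eq:tensor}
\big\|D^{-1/2}AD^{-1/2}-E(S\otimes\Lambda)E^\top\big\|=O(\eta),\qquad S_{ab}=W_{ab}\sqrt{\frac{\mu_a\mu_b}{g_ag_b}} .
\end{equation}
The largest eigenvalue of $S$ is $1$, with eigenvector $(\sqrt{\mu_ag_a})_a$. The nonzero eigenvalues of $S$ are those of the operator on $L^2(\mu)$ with the step kernel $W_{ab}/\sqrt{g_ag_b}$. This kernel is uniformly within $O(\eta)$ of $W(u,v)/\sqrt{g(u)g(v)}$. The operator with the latter kernel has top eigenvalue $1$, and the rest of its spectrum has supremum $\lambda$. The eigenvalues of $S\otimes\Lambda$ are the products of those of $S$ with $1,\rho,\dots,\rho^L$. By Weyl's inequality, the second eigenvalue of $D^{-1}A$ is $\max\{\lambda,\rho\}+O(\eta)$.

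Let $\lambda<\rho$. For small $\eta$, the eigenvalue $\rho$ of $E(S\otimes\Lambda)E^\top$ is separated from all others by a gap that does not depend on $\eta$. Its eigenspace comes from the top eigenvector of $S$ and the harmonics $\sqrt m\ip e\omega$ of degree one. By \eqref{eq:tensor}, every unit second eigenvector of $D^{-1/2}AD^{-1/2}$ is within $O(\eta)$ of this space. We multiply by $D^{-1/2}$ and rescale by a positive factor. The vector $y$ used by spectral clustering then satisfies
\[
\frac1n\sum_i\big(y_i-\sqrt m\ip e{\omega_i}\big)^2=O(\eta^2)
\]
for some random unit vector $e\in\R^m$.

For a fixed $e$, the density of $\sqrt m\ip e\omega$ is bounded uniformly in $m$. So for these functions the uniform law in Lemma~\ref{lem:harmonics}(b) extends from Lipschitz functions to indicators of intervals. Hence only $O(\sqrt\eta\,n)$ indices have $\sqrt m\,|\ip e{\omega_i}|\le\sqrt\eta$. Among the others, $y_i$ and $\ip e{\omega_i}$ differ in sign for only $O(\eta n)$ indices. Moreover, the set $\{i:\ip e{\omega_i}>0\}$ contains half of each $V_a$, up to $o(n)$ points. The output $U$ therefore satisfies $d_{BL}(\mu_U,\mu/2)=O(\sqrt\eta)$ whp.
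\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:two}]
Call the atoms $1$ and $2$, where atom $1$ has mass $w$. In both models $K_{11}=K_{22}$ and $K_{12}=\kappa K_{11}$, so $Z_2/Z_1=\gamma\ge1$. The functions with $\nu$-mean zero form a line. Hence by \eqref{eq:ncut} the true partition has $\ncutlim$ equal to $1-\lambda$, that is,
\[
1-\lambda=\frac{W_{12}}{W_{12}+qW_{11}}+\frac{qW_{12}}{qW_{12}+W_{22}} .
\]
The ratios $W_{11}:W_{12}:W_{22}$ are $\gamma:\kappa:1$ on the mutual graph, $1:\kappa:1$ on the $r$-graph, and $\gamma:\kappa\gamma:1$ on the symmetric graph. This gives the three formulas.

If $\lambda>\rho_*$, then \eqref{eq:key} gives $\ncutlim(f)\ge1-\lambda$, with equality only for indicators. So the minimizers are the indicators of the two atoms, and Theorem~\ref{thm:limit} gives recovery. The case $\lambda<\rho_*$ is covered by Theorem~\ref{thm:noise}.

For spectral clustering the case $\lambda<\rho$ is covered by Theorem~\ref{thm:spectral}. Let $\lambda>\rho$. In \eqref{eq:tensor}, $S$ is now a $2\times2$ matrix. Its second eigenvalue $\lambda+O(\eta)$ is a simple eigenvalue of $S\otimes\Lambda$, with a gap that does not depend on $\eta$. The second eigenvector of $S$ is orthogonal to $(\sqrt{\mu_ag_a})_a$, so its entries have opposite signs and are bounded away from zero. As in the previous proof, after rescaling, $y$ has mean squared distance $O(\eta^2)$ from a vector that takes two such values on the two clusters. Its signs misclassify $O(\eta^2n)$ points.

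On $(0,1)$ the function $\gamma$ is non-increasing in $\kappa$, and $\kappa\gamma$ increases from $0$ to $1$. So each expression for $1-\lambda$ increases strictly from $0$ to $1$ with $\kappa$. For $w<1/2$ we have $\gamma>1$. Then $\lambda_{\rm mut}>\lambda_r>\lambda_{\rm sym}$, which orders the thresholds.

Finally let $w\to0$. In each formula the second summand is at most $q$, so at the threshold the first summand tends to $1-\rho_*$. Put $c_*=(1-\rho_*)/\rho_*$. On the $r$-graph and the symmetric graph this means $\kappa/q\to c_*$. On the mutual graph it means $\kappa/(q\gamma)\to c_*$, hence $\kappa+\kappa^2/q\to c_*$. This forces $\kappa\to0$ and $\kappa^2/q\to c_*$. Since $\Delta^2=2\sigma^2\log(1/\kappa)$, the asymptotic formulas follow.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{pro:soft}]
We expand the limit problem as $\rho\to0$, using $1/\sigma^2=\rho/\tau^2+O(\rho^3)$. Let $\mu'$ be the probability measure proportional to $e^{-u^2/(2\sigma^2)}\dd\mu$. It has mean zero, and $\mu'=\mu+O(\rho)$. The density of $\Pi$ with respect to $\mu'\otimes\mu'$ is $1+\rho uv/\tau^2+O(\rho^2)$, so $\nu=\mu'+O(\rho^2)$. Uniformly over $\varphi$ with $\nu$-mean zero and variance one we get
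\[
\iint\varphi(u)\varphi(v)\dd\Pi=\frac\rho{\tau^2}\Big(\int u\varphi(u)\dd\mu\Big)^2+O(\rho^2).
\]
The variance of $\mu$ is $b^2/5=1.1\tau^2$. So $\lambda=1.1\rho+O(\rho^2)>\rho$, and constants are not optimal by Theorem~\ref{thm:noise}. For a standardized indicator the squared integral is at most $b^2/9+O(\rho)$. Hence every indicator has $\ncutlim\ge1-\frac{11}{18}\rho-O(\rho^2)$. Since $\frac{11}{18}<\frac2\pi$, this exceeds $\ncutlim(1/2)=1-\rho_*$ for small $\rho$.
\end{proof}

\subsection{Caps, spherical harmonics and the copula}\label{sec:aux}

\begin{lemma}[Caps]\label{lem:caps}
We have $t_n\to\rho$, and $\Pr(\zeta_{12}\le h)=(k/n)e^h(1+o(1))$ uniformly for $h$ in bounded intervals. Conditionally on $\zeta_{12}\le h$, we have $c_{12}\to\rho$ in probability.
\end{lemma}

\begin{proof}
The density of $c_{12}$ is $p_m(t)=a_m(1-t^2)^{(m-3)/2}$, with $a_m$ of order $\sqrt m$. So $Q(t)^{2/m}\to1-t^2$ for $t\in(0,1)$, and $t_n\to\rho$ by monotonicity. The density of $\zeta_{12}$ at $x$ is proportional to
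\[
p_m\big(t_n-x\sigma^2/(\tau^2m)\big)\big/p_m(t_n).
\]
This ratio tends to $e^x$, because $\sigma^2/\tau^2=(1-\rho^2)/\rho$. By log-concavity it is at most $e^{b_nx}$ for all $x$, where $b_n\to1$ is its logarithmic derivative at zero. Dominated convergence gives $\Pr(\zeta_{12}\le h)/\Pr(\zeta_{12}\le0)\to e^h$, and the convergence is locally uniform by monotonicity. In particular the conditional laws of $\zeta_{12}$ are tight, which gives the last claim.
\end{proof}

\begin{lemma}[Spherical harmonics]\label{lem:harmonics}
Fix $L$.
\begin{itemize}
\item[(a)] Let $(\omega,\omega')$ be a rotation invariant pair of unit vectors in $\R^m$ with $\ip\omega{\omega'}\to\rho$ in probability as $m\to\infty$. The operator $F\mapsto\E[F(\omega')\mid\omega]$ multiplies the harmonics of degree $l$ by a number $\theta_l\in[-1,1]$. We have $\theta_l\to\rho^l$ and $\sup_{l>L}|\theta_l|\le\rho^{L+1}+o(1)$.
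\item[(b)] Let $I\subset V$ be independent of the $\omega_i$, and let $\phi:\R\to\R$ be Lipschitz. Then $\|\Psi^\top P_I\Psi-\frac{|I|}n\mathrm{Id}\|=o(1)$ and
\[
\sup_{|e|\le1}\Big|\frac1n\sum_{i\in I}\phi(\ip e{\psi(\omega_i)})-\frac{|I|}n\int\phi(\ip e\psi)\Big|=o(1).
\]
\item[(c)] There is a $C_L$, independent of $m$, such that $\int\ip e\psi^4\le C_L$ for all unit vectors $e\in\R^N$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) Let $c=\ip\omega{\omega'}$, and let $\xi$ be a coordinate of an independent uniform unit vector in $\R^{m-1}$. The Funk--Hecke formula and Laplace's integral for the Legendre polynomials in dimension $m$ \citep{Mueller} give
\[
\theta_l=\E\big(c+\mathrm i\,\xi\sqrt{1-c^2}\big)^l .
\]
The base of this power has modulus at most one and tends to $\rho$ in probability. Both claims follow by bounded convergence.

(b) We condition on $I$. Since $\int\psi\psi^\top=\mathrm{Id}$ and $|\psi|^2=N$, the first difference has expected squared Frobenius norm at most $N^2/n\to0$. For the second we may assume $\phi(0)=0$. By symmetrization and the contraction principle \citep[Theorem~4.12]{LT}, its expectation is at most
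\[
\frac{4\operatorname{Lip}(\phi)}n\,\E\Big|\sum_{i\in I}\epsilon_i\psi(\omega_i)\Big|\le4\operatorname{Lip}(\phi)\sqrt{N/n}\to0 .
\]

(c) Let $Y$ be a homogeneous harmonic polynomial of degree $l$. Gaussian hypercontractivity \citep{ODonnell} gives $\|Y(X)\|_4\le3^{l/2}\|Y(X)\|_2$. We have $Y(X)=|X|^l\,Y(X/|X|)$ with independent factors, and $\||X|^l\|_4\ge\||X|^l\|_2$. So the same inequality holds on the sphere. Summing over $l\le L$ proves the claim.
\end{proof}

\begin{lemma}[The copula]\label{lem:copula}
The function $\Gamma$ is concave and 1-Lipschitz in each variable. It satisfies
\begin{equation}\label{eq:copula}
\Gamma(\alpha,\beta)\le\alpha\beta+\frac{\rho_*}2\big(\alpha(1-\alpha)+\beta(1-\beta)\big).
\end{equation}
For $\alpha=\beta\in(0,1)$, equality holds if and only if $\alpha=1/2$. Moreover, as $x,y\to0$,
\begin{equation}\label{eq:taylor}
\Gamma\big(\tfrac12+x,\tfrac12+y\big)=\frac{1+\rho_*}4+\frac{x+y}2+\frac{2xy-\rho x^2-\rho y^2}{2\sqrt{1-\rho^2}}+o(x^2+y^2).
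\end{equation}
\end{lemma}

\begin{proof}
Conditioning on $X_1$ gives
\[
\partial_\alpha\Gamma(\alpha,\beta)=\Phi\Big(\frac{\Phi^{-1}(\beta)-\rho\,\Phi^{-1}(\alpha)}{\sqrt{1-\rho^2}}\Big).
\]
This lies in $[0,1]$ and decreases in $\alpha$, which proves the first claim. Differentiating once more gives the linear and quadratic terms of \eqref{eq:taylor}.

We can write $X_1$ and $X_1'$ as $\sqrt\rho\,X_0$ plus independent $N(0,1-\rho)$ variables, with $X_0$ standard normal. Put $Y_\alpha=\Pr(\Phi(X_1)\le\alpha\mid X_0)-\alpha$. Then
\[
\Gamma(\alpha,\beta)-\alpha\beta=\E\, Y_\alpha Y_\beta\le\tfrac12\big(\E Y_\alpha^2+\E Y_\beta^2\big).
\]
So it suffices to prove \eqref{eq:copula} for $\alpha=\beta=\Phi(t)$. The derivative of a bivariate normal distribution function with respect to the correlation is its density. Writing the correlation as $\sin\phi$ we obtain
\[
\Gamma(\alpha,\alpha)-\alpha^2=\frac1{2\pi}\int_0^{\arcsin\rho}\exp\Big(-\frac{t^2}{1+\sin\phi}\Big)\dd\phi .
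\]
With the upper limit $\pi/2$, which corresponds to correlation one, the right side equals $\alpha(1-\alpha)$. The integrand is constant if $t=0$ and strictly increasing on $[0,\pi/2]$ otherwise. Hence $\Gamma(\alpha,\alpha)-\alpha^2\le\rho_*\alpha(1-\alpha)$, with equality exactly for $t=0$. This also gives the constant term of \eqref{eq:taylor}.
\end{proof}

\end{document}
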